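# A Short Convergence Proof for Federated Learning with Heterogeneous Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FEDHQ algorithm of Shen and Chen trains a shared model from client updates that are quantized at different precisions. Their main theorem bounds its mean squared error under a strongly convex loss, from an unspecified round $t_0$ onward. In this paper, we prove the theorem from one observation: $t(t-2)$ times the mean squared error vanishes in round 2, and grows by at most a constant $C_0$ per round. The proof needs no auxiliary lemma, induction hypothesis, or estimate of the initial error. It keeps the original stepsize and constant, and shows that every $t_0\ge2$ works, even with the initial-error term deleted. An example shows that neither the starting round nor the constant of the resulting bound can be improved in general.**

## I. INTRODUCTION

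In federated learning [1], clients repeatedly upload model updates to a server, and quantization is a common way to make these uploads cheaper [2], [3]. Shen and Chen [4] considered clients that quantize with unequal precision. Their algorithm, FEDHQ, gives each client its own aggregation weight. Its main guarantee [4, Theorem 1] is an $O(1/t)$ error bound whose constant determines how the weights are chosen.

Proofs are omitted in [4], and we have not been able to consult those of the journal version [5]. We therefore compare with the shortest arguments we know, which come from the analysis of stochastic gradient descent (SGD). They derive a recursion for the error and then solve it. One approach guesses the rate and verifies it by induction [6]–[8]. Another forms a weighted telescoping sum [9], [10]. The closest to our work is that of Stich [10, Lemma 7]. Applied to FEDHQ, it gives $C_0/(t-1)$ in place of $C_0/t$, so a further argument is needed to reach the theorem.

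In this paper, we telescope with the weight $t(t-2)$. Expanding one squared norm then gives an inequality whose sum is already the required bound. The moment estimates and the idea of telescoping are standard. Our contribution is this choice of weight, which we have not seen used for the purpose. The earlier arguments are themselves short, so the saving is modest, and Remarks 1 and 2 identify the steps that are removed.

## II. THE FEDHQ ALGORITHM

This section recalls the setting of [4, Theorem 1].

### A. Preliminaries

There are $n$ clients. Client $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$ and a fixed weight $p_i\ge0$, with $\sum_i p_i=1$. The goal is to solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)\triangleq\sum_{i=1}^n p_if_i(x). \tag{1}$$

We write $x^*$ for the solution, so that $\nabla f(x^*)=0$.

### B. Quantization

Client $i$ has a randomized quantizer $Q_i$, whose precision is described by a number $q_i\ge0$ in Assumption 3 below. Each use of $Q_i$ draws fresh randomness. We do not require independence between clients.

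### C. Algorithm Description

As in the theorem of [4], every client participates in every round and takes one local SGD step. The initial model $x_1$ is fixed, or random with a finite second moment. In round $t\ge1$, client $i$ draws a stochastic gradient $g_t^i$ with $\mathbb E[g_t^i\mid x_t]=\nabla f_i(x_t)$ and uploads its quantized step. The server sets

$$x_{t+1}=x_t+u_t,\qquad u_t\triangleq\sum_{i=1}^n p_i\,Q_i(-\eta_tg_t^i). \tag{2}$$

## III. CONVERGENCE ANALYSIS

We number the assumptions as in [4].

**Assumption 1** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** *For some $\mu>0$ and all $x,y\in\mathbb R^d$,*
$$\langle\nabla f(x)-\nabla f(y),\,x-y\rangle\ge\mu\|x-y\|^2 .$$

**Assumption 3** *Conditionally on the current model and on its input $v$, each quantizer satisfies*
$$\mathbb E[Q_i(v)]=v,\qquad \mathbb E\|Q_i(v)-v\|^2\le q_i\|v\|^2 .$$

**Assumption 4** *For all $i$ and $t$, $\ \mathbb E\|g_t^i\|^2\le\sigma^2$.*

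Assumption 1 is not needed for the main theorem. Assumption 2 concerns the weighted objective (1), whose minimizer appears in the theorem. Assumption 3 is the averaged condition of [4, Remark 2], which includes the pointwise one.

Assumption 4 is imposed only at the iterates, which is weaker than a bound at every $x\in\mathbb R^d$. A bound at every point would contradict strong convexity [11] and make the theorem vacuous. Our proof does not use that contradiction, and Section IV gives an instance that meets all four assumptions as stated here.

**Theorem 1** *Let Assumptions 2–4 hold, let $\eta_t=\frac1{\mu t}$, and put*
$$C_0\triangleq\frac{n\sigma^2\sum_i p_i^2(1+q_i)}{\mu^2}.$$
*Then*
$$\mathbb E\|x_t-x^*\|^2\le\frac{C_0}{t}\qquad\text{for all }t\ge3. \tag{3}$$
*In particular, the conclusion of [4, Theorem 1],*
$$\mathbb E\|x_t-x^*\|^2\le\frac{t_0}{t}\,\mathbb E\|x_{t_0}-x^*\|^2+\frac{C_0}{t}\qquad\text{for all }t>t_0, \tag{4}$$
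*holds for every integer $t_0\ge2$.*

*Proof:* Write $e_t=x_t-x^*$ and $a_t=\mathbb E\|e_t\|^2$. The quantization error has conditional mean zero, so $\mathbb E\|Q_i(v)\|^2\le(1+q_i)\,\mathbb E\|v\|^2$. The Cauchy–Schwarz inequality and Assumption 4 then give

$$\mathbb E\|u_t\|^2\le n\sum_i p_i^2(1+q_i)\,\eta_t^2\sigma^2=\frac{C_0}{t^2}. \tag{5}$$

In particular, every $a_t$ is finite. Since $\mathbb E[u_t\mid x_t]=-\eta_t\nabla f(x_t)$, Assumption 2 with $y=x^*$ gives $\mathbb E\langle e_t,u_t\rangle\le-a_t/t$. Expanding the square, we obtain

$$(t+1)(t-1)\,a_{t+1}\;\le\;t^2\,\mathbb E\|e_t+u_t\|^2\;\le\;t(t-2)\,a_t+C_0. \tag{6}$$

Thus $t(t-2)a_t$, which is zero at $t=2$, grows by at most $C_0$ per round. Hence $t(t-2)a_t\le(t-2)C_0$, and canceling $t-2$ proves (3). ∎

**Remark 1** The second inequality in (6) is the classical SGD recursion
$$a_{t+1}\le\Big(1-\frac2t\Big)a_t+\frac{C_0}{t^2}.$$
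The inductive solution [6]–[8] posits $a_t\le\nu/t$ and then makes three checks:

1) The proposed bound holds in a starting round. For this, [6] and [8] build the initial error into $\nu$, while [7] bounds it in a separate lemma.
2) The coefficient $1-2/t$ is nonnegative, so the proposed bound may be substituted.
3) After substitution, $\nu(t-2)/t^2+C_0/t^2\le\nu/(t+1)$.

An induction started at $t=3$ with $\nu=C_0$ also yields (3), so we claim no novelty for the inequality itself. The proof above dispenses with the guess and the first two checks. Of the third, only $t^2-1\le t^2$ remains, an inequality that also appears in [8].

**Remark 2** Quadratic telescoping weights were used in [9] for the stepsize $2/(\mu(t+1))$. Up to a shift of the index, [10, Lemma 7] meets the same coefficients $t^2$ and $t(t-2)$ as we do, and rounds $t(t-2)$ up to $(t-1)^2$. Here that gives $a_t\le C_0/(t-1)$. This exceeds the right side of (4) whenever $t_0a_{t_0}<C_0/(t-1)$, so one must still show that a suitable $t_0$ exists. Rounding $t^2$ down to $(t+1)(t-1)$ removes this step, because the accumulated noise and the weight then share the factor $t-2$.

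For completeness, we also recover the weights of [4, Theorem 2]. The argument is the textbook one for inverse-variance weighting, and it replaces the KKT conditions used there.

**Theorem 2** *For fixed $\mu,\sigma>0$, the constant $C_0$ is minimized exactly when*
$$p_i=\frac{(1+q_i)^{-1}}{\sum_j(1+q_j)^{-1}}.$$

*Proof:* By the Cauchy–Schwarz inequality,
$$1=\Big(\sum_ip_i\Big)^2\le\Big(\sum_ip_i^2(1+q_i)\Big)\Big(\sum_i\frac1{1+q_i}\Big),$$
with equality exactly when $p_i(1+q_i)$ does not depend on $i$. ∎

**Remark 3** Theorem 2 optimizes the constant only. When the local losses differ, changing the weights may also change the target $x^*$ in (1).

## IV. EXAMPLE

We now show that Theorem 1 is tight in general. Take $d=1$, $\mu=\sigma=1$, $f_i(x)=x^2/2$, $p_i=1/n$, exact quantizers ($q_i=0$), and $x_1=0$. Then $x^*=0$ and $C_0=1$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, and give every client the stochastic gradient

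$$g_t^i=x_t+\sqrt{1-a_t}\;\xi_t ,$$

where the number $a_t=\mathbb E x_t^2$ is determined by the preceding rounds. Provided $a_t\le1$, this gradient is unbiased and has second moment $1$, and (2) gives

$$t^2a_{t+1}=(t-1)^2a_t+(1-a_t)=t(t-2)a_t+1. \tag{7}$$

The middle expression is at most $(t-1)^2+1\le t^2$, so $a_{t+1}\le1$. The construction is therefore valid in every round, and Assumptions 1–4 hold.

**Starting round.** We have $a_1=0$ and $a_2=1>C_0/2$. Hence (3) fails at $t=2$, and (4) fails for $t_0=1$.

**Constant.** Summing (7) from round 2 to round $t-1$ gives

$$t(t-2)a_t=(t-2)-\sum_{s=3}^{t}a_s .$$

By (3), the last sum is $O(\log t)$, so $ta_t\to1=C_0$. Hence $C_0$ in (3) cannot be replaced by $cC_0$ for any $c<1$, even for large $t$.

## V. CONCLUSION

We have proved the convergence theorem of Shen and Chen by summing the single inequality (6). The proof keeps their stepsize and constant, uses neither smoothness nor independence between clients, and identifies $t_0=2$ as the smallest starting round valid for all instances. Like the original theorem, it concerns fixed weights, full participation, and one local step per round.
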